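\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\End}{\hfill$\square$}
\DeclareMathOperator*{\med}{median}

\title{On Chance-Constrained Output-Feedback Predictive Control with Unmeasured Finite-Variance Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for data-driven stochastic predictive control often rest on recorded disturbance data, which amounts to knowing the plant exactly. This paper removes that requirement from the closed-loop theorem of Pan, Ou, and Faulwasser for ARX systems and strengthens its conclusions. The disturbances are unmeasured martingale differences with a known positive definite covariance bound. No higher moment needs to exist. We assume positive definite cost weights, a known compact set containing the plant, and a known backup gain. This gain must stabilize every plant in the set, strictly meet the moment-tightened constraints in steady state, and be safe from the initial condition. We construct a randomized controller that is always feasible and satisfies the chance constraints in closed loop at every time. If the disturbances are also non-degenerate, e.g., i.i.d.\ with positive definite covariance, the expected stage cost at time $k$ is at most $\alpha^\star+O(k^{-1/2})$. Here $\alpha^\star$ is the best average cost attainable with a known plant under the moment-tightened constraints. Examples show that $\alpha^\star$ can be strictly below the previous bound, that the rate cannot be improved in general, and that its constant must depend on the disturbance law.
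\end{abstract}

\section{Introduction}
The fundamental lemma of Willems et al.~\cite{Willems} allows one to predict the behavior of a linear system from recorded trajectories. Pan, Ou, and Faulwasser~\cite{POF} combine a stochastic version of it with Polynomial Chaos Expansions (PCE). They obtain an output-feedback predictive controller that uses only two moments of the disturbance. Their main result \cite[Thm.~1]{POF} gives recursive feasibility and bounds the asymptotic average cost by the cost $\alpha$ of the terminal feedback. It leaves three gaps. The disturbances must be measured exactly, and with estimated disturbances a mismatch term remains \cite[Prop.~2]{POF}. The chance constraints are not guaranteed in closed loop. Finally, $\alpha$ need not be the optimal constrained cost.

For a known plant, closed-loop constraint satisfaction follows from indirect feedback~\cite{Hewing}. It has since been obtained with online-optimized policies~\cite{Bartos}, moment ambiguity~\cite{Sun}, and risk constraints~\cite{Schiessl}. The last work also proves optimal averaged performance under dissipativity and suitable terminal ingredients. For unknown ARX plants with unmeasured disturbances, Teutsch and Leibold~\cite{Teutsch} establish recursive feasibility and conditional chance constraint satisfaction. They assume sub-Gaussian disturbances, a compact parameter set, and a robustly stabilizing gain.

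Rates of convergence to the optimal cost have been studied in adaptive control. Without constraints, the regret over $T$ steps is of order $\sqrt T$, up to logarithms, for Gaussian or sub-Gaussian noise \cite{SF,Jedra,LuMo}. The analysis in~\cite{Faradonbeh} admits heavier tails but needs more than four moments. With robust constraints and bounded noise, regret $\widetilde O(T^{2/3})$ is shown in~\cite{Li}. The closest result is that of Hutchinson, Jiang, and Alizadeh~\cite{HJA}. They prove $\widetilde O(\sqrt T)$ regret with high probability, together with chance constraints at every step. They consider Gaussian noise, measured states, a given horizon, and a known strictly safe stabilizing policy, and they compare with linear feedback laws.

The present paper closes the three gaps of \cite[Thm.~1]{POF} in its own two-moment setting. We require positive definite weights, a positive definite covariance bound, a compact set of candidate plants, and a strictly safe backup gain (Assumption~\ref{ass:prior}). The contributions are as follows.
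i) Using inputs and outputs only, we obtain feasibility, mean-square boundedness, and closed-loop chance constraint satisfaction at every time, for all martingale difference disturbances that obey the covariance bound.
ii) For non-degenerate disturbances, we replace $\alpha$ by the optimal value $\alpha^\star\le\alpha$ under the moment-tightened constraints, and we bound the excess cost at each time $k$ by $O(k^{-1/2})$. The expected regret is therefore $O(\sqrt T)$, with no logarithmic factor and no prescribed horizon.
iii) We show that the order $\sqrt T$ cannot be improved in general, and that no sublinear bound holds uniformly over all laws with the given moments.

To our knowledge, ii) is the first bound of this order for an unknown, chance-constrained plant that needs only second moments. Our controller differs from that of~\cite{POF}: it is randomized, it learns online, and it solves its Optimal Control Problem (OCP) only $O(\log T)$ times. Our benchmark uses the two-moment tightening, so the result does not contain the Gaussian one of~\cite{HJA}.

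Several ingredients are borrowed. Affine disturbance feedback is as in~\cite{Goulart}, and it is used with estimated disturbances in~\cite{Li}. Scaling a plan back towards a safe policy follows~\cite{HJA}. Geometric epochs with a square-root exploration budget are standard~\cite{SF}. Our estimator joins the sign instrument of~\cite{SoShin} with the median-of-means principle \cite{HsuSabato,Kanakeri}. Reverting to a stabilizing gain appears in \cite{Jedra,LuMo}. The new steps are a cut-off rule that needs no tail bound, a data-dependent back-off whose errors are controlled on average, and a recursion that yields the rate without logarithmic loss.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the spectral norm, and $\|x\|_H^2=x^\top Hx$. Time intervals consist of integers. For a sequence $x=(\bar x,x^0,x^1,\dots)$, where $\bar x$ is a vector and the $x^j$ are matrices, we set
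\[
\|x\|^2=\|\bar x\|^2+\sum\nolimits_j\|x^j\|^2,\qquad \|x\|_\rho=\|\bar x\|+\sum\nolimits_j\rho^{-j}\|x^j\|.
\]
Absent entries count as zero. Matrices act on sequences termwise, and $*$ denotes convolution in $j$. The Kronecker symbol is $\delta^{ij}$.

\section{Preliminaries}
As in~\cite{POF}, the plant is the ARX system
\begin{equation}\label{eq:arx}
Y_k=\Phi Z_k+DU_k+W_k=\Theta\Psi_k+W_k,\qquad \Theta=[\Phi\ \ D],\quad \Psi_k=\begin{bmatrix}Z_k\\U_k\end{bmatrix}.
\end{equation}
The extended state $Z_k$ stacks the last $p\ge1$ inputs and outputs. With $X_k=[Z_k^\top,U_k^\top,Y_k^\top]^\top$ we have $Z_{k+1}=SX_k$ for a known selection matrix $S$. The stage cost is $\|X_k\|_H^2$, where $H=\operatorname{diag}(0,R,Q)$ and $Q,R\succ0$. There are finitely many chance constraints
\begin{equation}\label{eq:cc}
\Prob[a_l^\top X_k\le1]\ge1-\varepsilon_l,\qquad k\ge0,
\end{equation}
where $\varepsilon_l\in(0,1)$ and $a_l$ acts on $(U_k,Y_k)$ only.

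\begin{assumption}[Available data and moments]\label{ass:data}
Inputs and outputs are measured, while $\Theta$ and $W_k$ are unknown. For a known $\Sigma_W\succ0$ and all $k$,
\[
\E[W_k\mid Z_0,W_0,\dots,W_{k-1}]=0,\qquad \E[W_kW_k^\top\mid Z_0,W_0,\dots,W_{k-1}]\preceq\Sigma_W .
\]
Moreover, $\E\|Z_0\|^2\le c_0$ for a known $c_0$. \End
\end{assumption}

The next condition is used for the performance bound only.

\begin{assumption}[Non-degenerate disturbance]\label{ass:nu}
There is $\nu>0$, unknown to the controller, such that $\E[\,|u^\top W_k|\mid Z_0,W_0,\dots,W_{k-1}]\ge\nu\|u\|$ for all $u$ and $k$. \End
\end{assumption}

The disturbances in~\cite{POF} are i.i.d., centered, and independent of $Z_0$. If their covariance $\Sigma_W$ is positive definite, they satisfy both assumptions, because $u\mapsto\E|u^\top W_0|$ is continuous and positive on the unit sphere.

Let $M=\Sigma_W^{1/2}$, $\eta_k=M^{-1}W_k$, and $\kappa_l=\sqrt{(1-\varepsilon_l)/\varepsilon_l}$. By Cantelli's inequality, a scalar random variable $A$ with mean at most $m$ and standard deviation at most $s$, where $s>0$, satisfies
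\begin{equation}\label{eq:cantelli}
\Prob[A>1]\le g\big((1-m)/s\big),\qquad g(t)=1/(1+\max\{t,0\}^2).
\end{equation}
The function $g$ is non-increasing and $1$-Lipschitz, and $g(\kappa_l)=\varepsilon_l$. Hence \eqref{eq:cc} is implied by the \emph{tightened constraints}
\begin{equation}\label{eq:tight}
\E[a_l^\top X_k]+\kappa_l\sqrt{\operatorname{Var}(a_l^\top X_k)}\le1 .
\end{equation}
This tightening is exact if only the two moments of $a_l^\top X_k$ are known \cite[Thm.~3.1]{Calafiore}. It is the one imposed in~\cite{POF}.

\section{Stationary Stochastic Optimal Control}
We begin with the model-based problem that defines the benchmark. Consider a first-degree PCE with shift-invariant coefficients, $X_k=\bar x+\sum_{j\ge0}x^j\eta_{k-j}$. Denote the blocks of $x$ by $z,u,y$, and let $\psi=\psi(x)$ collect $z$ and $u$. We call $x$ a \emph{response} of the parameter $\theta$ if $\|x\|<\infty$ and
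\begin{equation}\label{eq:resp}
\psi^0=0,\quad z^{j+1}=Sx^j,\quad y^j=\theta\psi^j+\delta^{0j}M,\quad \bar z=S\bar x,\quad \bar y=\theta\bar\psi .
\end{equation}
Its cost and its constraint values are
\[
J(x)=\|H^{1/2}x\|^2,\qquad r_l(x)=a_l^\top\bar x+\kappa_ls_l(x),\qquad s_l(x)=\Big(\sum\nolimits_j\|a_l^\top x^j\|^2\Big)^{1/2}.
\]
The conceptual OCP is
\begin{equation}\label{eq:ocp}
\alpha^\star_\theta=\min\{J(x)\mid x\text{ is a response of }\theta,\ r_l(x)\le1\ \forall l\}.
\end{equation}

\begin{assumption}[Prior set and backup gain]\label{ass:prior}
A compact set $\PP\ni\Theta$ and a gain $K_0$ are known such that, for every $\theta\in\PP$, the feedback $U_k=K_0Z_k$ is Schur stabilizing and its response satisfies $r_l<1$ for all $l$. Moreover, the true plant under this feedback, started at $Z_0$, satisfies \eqref{eq:cc}. \End
\end{assumption}

This replaces the terminal ingredients and the initial feasibility in~\cite{POF}. The last condition follows from the others if $Z_0=0$. The set $\PP$ need not be small.

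We refer to $\PP,K_0,\Sigma_W,c_0,Q,R$, the dimensions, and the constraints as the \emph{design data}. The symbols $C$ and $c$ denote positive constants that depend only on the design data and may change from line to line.

For $\theta\in\PP$ and $U_k=K_0Z_k+V_k$, the solution starting at time $\tau$ has the form
\begin{equation}\label{eq:voc}
X_k=O_\theta^{k-\tau}Z_\tau+\sum_{j=0}^{k-\tau}\big(G_\theta^jV_{k-j}+F_\theta^jW_{k-j}\big),
\end{equation}
where the superscripts index the impulse responses. A \emph{plan} is a square-summable sequence $v=(\bar v,v^1,v^2,\dots)$, and it stands for $V_k=\bar v+\sum_{j\ge1}v^j\eta_{k-j}$. Its response $x_\theta(v)$ has the entries
\[
\bar x=\sum\nolimits_jG_\theta^j\bar v,\qquad x^j=F_\theta^jM+(G_\theta*v)^j .
\]
Every response arises in this way, with $v=u-K_0z$.

\begin{lemma}[Uniform properties of responses]\label{lem:resp}
Let Assumption~\ref{ass:prior} hold. There are $\rho\in(0,1)$, $s_0\in(0,1/2]$, and $L$, depending only on the design data, such that for all $\theta,\theta'\in\PP$:
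\begin{itemize}
\item[i)] $\|O_\theta\|_\rho+\|G_\theta\|_\rho+\|F_\theta\|_\rho\le C$, and $r_l(x_\theta(0))\le1-s_0$ for all $l$.
\item[ii)] $\|x_{\theta'}(v)-x_\theta(v)\|\le C\|(\theta'-\theta)\psi(x_{\theta'}(v))\|$ for every plan $v$.
\item[iii)] OCP~\eqref{eq:ocp} has a unique solution $x^\star_\theta=x_\theta(v^\star_\theta)$, and $\|v_\theta^\star\|_\rho\le L$. Every feasible $x$ satisfies $J(x)-\alpha_\theta^\star\ge c\|x-x_\theta^\star\|^2$. \End
\end{itemize}
\end{lemma}
The proof is in Appendix~A. For $\theta=\Theta$ we drop the subscript, and we define the optimal process
\[
X_k^\star=\bar x^\star+\sum\nolimits_{j=0}^kx^{\star j}\eta_{k-j}.
\]

\begin{proposition}[Optimality of the benchmark]\label{pro:bench}
Let Assumptions~\ref{ass:data} and~\ref{ass:prior} hold, with conditional covariance equal to $\Sigma_W$. Consider any causal policy, possibly nonlinear or randomized, that may use $\Theta$, the disturbance law, and the past disturbances. If its closed loop satisfies \eqref{eq:tight} for all $k$ and $l$, then
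$\liminf_{T\to\infty}\frac1T\sum_{k<T}\E\|X_k\|_H^2\ge\alpha^\star$. \End
\end{proposition}
Appendix~B proves this by the usual averaging of time shifts.

\begin{remark}[Relation to the previous bound]
The constant $\alpha$ in \cite[Thm.~1]{POF} is the stationary cost of the terminal feedback $U_k=KZ_k$. The terminal conditions of \cite[Assumption~4]{POF} make the tightened constraints hold for as long as this feedback is applied. Its stationary response is therefore feasible in \eqref{eq:ocp}, and $\alpha^\star\le\alpha$. \End
\end{remark}

\section{Data-Driven Uncertainty Quantification}
\subsection{Data Collection}
Let $n_0$ be the square of a multiple of $19$, and put
\[
n_i=4^in_0,\qquad \sigma_i=n_i^{-1/4}.
\]
For $i\ge1$, draw $t_i$ uniformly from $[n_i,2n_i)$ and set $\tau_i=t_i+19\sqrt{n_i}$. We call $(t_i)_{i\ge1}$ the \emph{schedule}. Epoch $i$ consists of a \emph{probing phase} $[t_i,\tau_i)$ and an \emph{operating phase} $[\tau_i,t_{i+1})$. The probing signals $E_k$ are uniform on $\{-1,1\}^{\dim U}$. All these random numbers are independent of each other and of $(Z_0,W)$.

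The update at time $\tau_i$ uses two families of $19$ blocks each. The family $\mathcal B_i^{\rm p}$ divides $[t_i,\tau_i)$ into intervals of length $\sqrt{n_i}$. The family $\mathcal B_i^{\rm o}$ divides $[3n_{i-1},4n_{i-1})$ into intervals of length $n_i/76$.

\subsection{Estimation under Finite Variance}
For a block $B$, and with the convention $0/0=0$, let
\[
\Gamma_B=\frac1{|B|}\sum_{k\in B}\frac{\Psi_k\Psi_k^\top}{\|\Psi_k\|},\qquad
\mathcal S_B(\theta)=\frac1{\sqrt{|B|}}\sum_{k\in B}(Y_k-\theta\Psi_k)\frac{\Psi_k^\top}{\|\Psi_k\|}.
\]
The estimate is a measurably selected minimizer
\begin{equation}\label{eq:est}
\hat\Theta_i\in\arg\min_{\theta\in\PP}\mathcal L_i(\theta),\qquad
\mathcal L_i(\theta)=\max\Big\{\med_{B\in\mathcal B_i^{\rm p}}\|\mathcal S_B(\theta)\|,\ \med_{B\in\mathcal B_i^{\rm o}}\|\mathcal S_B(\theta)\|\Big\}.
\end{equation}
Its accuracy is described by the observable quantities
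\[
\mu_i=\min_{B\in\mathcal B_i^{\rm p}}\lambda_{\min}(\Gamma_B),\qquad
\Lambda_B=\Gamma_B^2+\sigma_i^2\mu_i^2I\quad(B\in\mathcal B_i^{\rm o}).
\]

\begin{lemma}[Estimation error]\label{lem:est}
Let Assumption~\ref{ass:data} hold and $\Theta\in\PP$. Put $\Delta_i=\Theta-\hat\Theta_i$ and $\xi_i=\mathcal L_i(\Theta)$. For every causal controller and every fixed schedule,
\[
\Prob[\xi_i>t]\le Ct^{-20}\quad(t>0),\qquad \mu_i\|\Delta_i\|\le2\sigma_i\xi_i,\qquad
\min_{B\in\mathcal B_i^{\rm o}}\|\Delta_i\Lambda_B^{1/2}\|\le18\sigma_i^2\xi_i . \tag*{$\square$}
\]
\end{lemma}

\subsection{Data-Driven Optimal Control}
Choose the horizon $N_i=\lceil\log\sqrt{n_i}/\log(1/\rho)\rceil$. At time $\tau_i$ we solve
\begin{equation}\label{eq:ddocp}
\min_v\ J(x_{\hat\Theta_i}(v))\quad\text{s.t.}\quad r_l(x_{\hat\Theta_i}(v))\le1\ \ \forall l,\qquad \|v\|_\rho\le L,\qquad v^j=0\ \ \forall j>N_i .
\end{equation}
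Beyond the horizon, the coefficients evolve under $K_0$, so the tails of $J$ and $s_l^2$ are quadratic forms given by Lyapunov equations. Thus \eqref{eq:ddocp} is a second-order cone program with $O(\log n_i)$ variables. Let $\hat v_i$ be its solution and $\hat x_i=x_{\hat\Theta_i}(\hat v_i)$.

\begin{lemma}[Sensitivity of the solution]\label{lem:sens}
Let Assumption~\ref{ass:prior} hold. Put
\[
\hat\delta_i=\|\Delta_i\psi(\hat x_i)\|,\qquad \varrho_i=\hat\delta_i+\|\Delta_i\|^2+\sigma_i^2 .
\]
Then $J(\hat x_i)\le\alpha^\star+C\varrho_i$ and $\|\hat x_i-x^\star\|^2\le C\varrho_i$. \End
\end{lemma}
Both lemmas are proved in Appendix~C. Note that the estimation error enters linearly only along the planned regressor $\psi(\hat x_i)$.

\section{Data-Driven Stochastic Output Feedback}
\subsection{Proposed Control Algorithm}
The plan $\hat v_i$ is feasible for the estimate, but possibly not for the plant. We therefore scale it back. With a tuning parameter $\gamma\ge1$, let
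\begin{equation}\label{eq:beta}
h_i=\max_{B\in\mathcal B_i^{\rm o}}\|\Lambda_B^{-1/2}\psi(\hat x_i)\|,\qquad
\beta_i=\min\big\{1,\ \gamma\sigma_i^2\big(1+h_i^{3/2}+\mu_i^{-4}\big)\big\}.
\end{equation}
If $\mu_i=0$, we set $\beta_i=1$. If $\mu_i>0$, Lemma~\ref{lem:est} gives
\begin{equation}\label{eq:cert}
\hat\delta_i\le18\sigma_i^2\xi_ih_i .
\end{equation}

In the operating phase, the disturbance is replaced by the residual $\hat W_k=Y_k-\hat\Theta_i\Psi_k$. A poor estimate can destabilize this loop, so we feed back
\begin{equation}\label{eq:cut}
\tilde\eta_k=\chi_kM^{-1}\hat W_k,\qquad \chi_k=\mathbf 1\{\|\hat W_j\|\le n_i\text{ for all }\tau_i\le j<k\}.
\end{equation}
The strict inequality $j<k$ matters: the first outlier is still fed back in full. Discarding it would cost a term of order $\E[\|W_k\|^2\mathbf 1\{\|W_k\|>n_i\}]$, which can decay arbitrarily slowly. In \eqref{eq:cut}, $\chi_k$ is known before $W_k$ occurs, so the loss is proportional to $\Prob[\chi_k=0]$.

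\begin{algo}[Output feedback without disturbance measurements]\label{alg}
Apply $U_k=K_0Z_k$ for $k<t_1$. Then, for $i=1,2,\dots$:
\begin{enumerate}
\item For $k\in[t_i,\tau_i)$, apply $U_k=K_0Z_k+E_k$.
\item At time $\tau_i$, compute $\hat\Theta_i$ from \eqref{eq:est}, $\hat v_i$ from \eqref{eq:ddocp}, and $\beta_i$ from \eqref{eq:beta}. Set $v=(1-\beta_i)\hat v_i$.
\item For $k\in[\tau_i,t_{i+1})$, apply $U_k=K_0Z_k+\bar v+\sum_{j=1}^{k-\tau_i}v^j\tilde\eta_{k-j}$. \End
\end{enumerate}
\end{algo}

\subsection{Analysis of Closed-Loop Properties}
We can now state the main result. Probabilities and expectations include the random numbers of the controller.

\begin{theorem}[Closed-loop properties]\label{thm}
Let $Q,R\succ0$, and let Assumptions~\ref{ass:data} and~\ref{ass:prior} hold. There are $\gamma_*$ and $n_*$, depending only on the design data, such that Algorithm~\ref{alg} with $\gamma\ge\gamma_*$ and $n_0\ge\max\{n_*,\gamma^2\}$ has the following properties.
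\begin{itemize}
\item[i)] OCP~\eqref{eq:ddocp} is feasible at every update and for every realization, and $\sup_k\E\|X_k\|^2\le C$.
\item[ii)] The true closed loop satisfies the chance constraints \eqref{eq:cc} for all $k\ge0$ and all $l$.
\end{itemize}
If Assumption~\ref{ass:nu} holds as well, there is a constant $C'$, depending only on the design data, $\Theta$, $\nu$, $\gamma$, and $n_0$, such that:
\begin{itemize}
\item[iii)] For all $k\ge0$,
\begin{equation}\label{eq:main}
\E\big[\|U_k\|_R^2+\|Y_k\|_Q^2\big]\le\alpha^\star+\frac{C'}{\sqrt{k+1}},\qquad
\E\|X_k-X_k^\star\|^2\le\frac{C'}{\sqrt{k+1}} .
\end{equation}
\item[iv)] For all $T\ge1$, the regret satisfies
\[
\mathcal R_T:=\sum_{k<T}\E\|X_k\|_H^2-T\alpha^\star\le2C'\sqrt T .
\]
If the $W_k$ are i.i.d.\ with covariance $\Sigma_W$, then $\frac1T\sum_{k<T}\|X_k\|_H^2\to\alpha^\star$ almost surely. \End
\end{itemize}
\end{theorem}
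Appendix~D contains the proof. The stage-wise bound \eqref{eq:main} takes the place of the value function inequality in \cite[Thm.~1~ii)]{POF}. The disturbance law affects $C'$ only through $\nu$, and not through its tails.

\begin{remark}[Scope of the guarantees]
Statement ii) concerns unconditional probabilities. It makes no claim conditional on $k$ lying in a probing phase or in the transient after it. That event has probability $O(k^{-1/2})$, which the back-off pays for. The value $\alpha^\star$ is optimal under the tightened constraints \eqref{eq:tight}. For one particular law, a policy that meets only \eqref{eq:cc} may do better. We have not optimized the constants, and we do not address the efficient solution of \eqref{eq:est}. \End
\end{remark}

\section{Examples}
In all examples, $p=1$, $Z_0=0$, $K_0=0$, and $Q$, $R$, $\Sigma_W$ are identities.

\subsection{Strict Improvement of the Bound}
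Consider the plant with two outputs
\begin{equation}\label{eq:ex}
Y^1_k=\vartheta Y^2_{k-1}+U_k+W^1_k,\qquad Y_k^2=W_k^2,\qquad \vartheta\in\{-1,1\},
\end{equation}
subject to $\Prob[4U_k\le1]\ge0.8$, so that $\kappa=2$. In a response, let $\bar u$ be the mean input and let $-\vartheta q$ be the coefficient of $W^2_{k-1}$ in $U_k$. Then
\[
J\ge\tfrac52+2\bar u^2+2(q-\tfrac12)^2,\qquad r\ge4(\bar u+2|q|),
\]
with equality if all other input coefficients vanish. The optimum is $\bar u=-3/20$, $q=1/5$, and $\alpha^\star=5/2+9/40$. A linear terminal feedback has $\bar u=0$ and hence $q\le1/8$. Every admissible terminal feedback therefore gives $\alpha\ge5/2+9/32>\alpha^\star$.

\subsection{Sharpness of the Rate}
\begin{proposition}[Lower bounds]\label{pro:lower}
Consider any causal, possibly randomized, controller that observes only inputs and outputs. No constraints are imposed.
\begin{itemize}
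\item[i)] Let $Y_k=aY_{k-1}+bU_k+W_k$, with $b\in[0,1/2]$, $a=\sqrt{b^2+1/2}$, and i.i.d.\ standard Gaussian $W_k$. Then $\limsup_T\mathcal R_T/\sqrt T>0$ for a set of values $b$ of positive measure.
\item[ii)] For \eqref{eq:ex} and every $T\ge2$, there are $\vartheta$ and an i.i.d.\ law with mean zero and covariance $I$ such that $\mathcal R_T\ge T/4-1/2$. \End
\end{itemize}
\end{proposition}
Both families satisfy the assumptions of Theorem~\ref{thm}. By i), its rate is sharp, and by ii), the dependence of $C'$ on $\nu$ cannot be removed. Lower bounds of type i) are known~\cite{SF}. Appendix~E includes a short proof for completeness.

\section{Conclusions}
Exact disturbance data are not needed for the closed-loop guarantees of two-moment output-feedback control. Given positive definite weights, a compact prior set, and a strictly safe backup gain, the proposed controller satisfies the chance constraints at every time. For non-degenerate disturbances, it approaches the optimal cost under the tightened constraints at the rate $k^{-1/2}$, which is sharp in general. Measurement noise, singular output weights, and backup gains without a strict margin are not covered here.

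\section*{Appendix}
\setcounter{subsection}{0}
We use the filtration $\F_k$, $k\ge-1$, generated by the schedule, $Z_0$, $(W_j)_{j\le k}$, and $(E_j)_{j\le k+1}$. Then $\Psi_k$ is $\F_{k-1}$-measurable. By independence, Assumptions~\ref{ass:data} and~\ref{ass:nu} remain valid conditionally on $\F_{k-1}$.

\subsection{Proof of Lemma~\ref{lem:resp}}
\begin{proof}
\textbf{Assertions i) and ii):} A compact family of Schur matrices has uniformly exponentially decaying powers, and $\theta\mapsto r_l(x_\theta(0))$ is continuous. This gives i) for all $\rho$ sufficiently close to $1$.

A trajectory of $\theta'$ is a trajectory of $\theta$ with the additional disturbance $(\theta'-\theta)\Psi_k$. Hence $x_{\theta'}(v)-x_\theta(v)$ is obtained by filtering $(\theta'-\theta)\psi(x_{\theta'}(v))$ through $F_\theta$. Young's convolution inequality gives ii).

We record a scaling argument for later use. Since $v\mapsto x_\theta(v)$ is affine and $r_l$ is convex,
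\begin{equation}\label{eq:scale}
r_l(x_\theta((1-\lambda)v))\le(1-\lambda)r_l(x_\theta(v))+\lambda(1-s_0),\qquad\lambda\in[0,1].
\end{equation}
Suppose $\|x_\theta(v)\|\le C$ and $r_l(x_\theta(v))\le1+e$ for all $l$. Then $\lambda=e/(e+s_0)$ restores feasibility, and it changes the response and its cost by at most $Ce$.

\textbf{Assertion iii):} The block $z$ consists of delayed copies of $u$ and $y$. Thus $J(x)\ge c\|x\|^2$ on responses and on their differences. The feasible set is closed, convex, and contains $x_\theta(0)$. So there is a unique minimizer $x=x_\theta^\star$, and $\|x\|\le C$. The first-order optimality condition gives $J(x')-J(x)\ge J(x'-x)$ for every feasible $x'$, which is the growth bound.

It remains to prove uniform decay. Let $o^j$ be the $(u,y)$ part of $x^j$. The coefficient equations in \eqref{eq:resp} read $u^0=0$ and $(\mathsf R*o)^j=\delta^{0j}M$, for a bounded kernel $\mathsf R$ supported on $[0,p]$. Fix $t\ge p$. Let $o_t$ be the truncation of $o$ to $j\le t$, and let $b_t=\sum_{j>t}\|H^{1/2}x^j\|^2$.

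We have $(\mathsf R*o_t)^j=\delta^{0j}M+f^j$, where $f$ is supported on $(t,t+p]$ and depends only on $o^{t-p+1},\dots,o^t$. Therefore
\[
e:=\Big(\sum\nolimits_j\|M^{-1}f^j\|\Big)^2\le C(b_{t-p}-b_t)\le C .
\]
The sequence $o'=o_t-o*(M^{-1}f)$ again solves the coefficient equations. Together with the old mean, it defines a response $x'$. The two terms of $o'$ have disjoint supports, so for every matrix $A$,
\[
\sum\nolimits_j\|Ao'^j\|^2\le\sum\nolimits_{j\le t}\|Ao^j\|^2+e\sum\nolimits_j\|Ao^j\|^2 .
\]
Hence $J(x')\le J(x)-b_t+Ce$ and $r_l(x')\le1+Ce$. After scaling $x'$ by \eqref{eq:scale}, the optimality of $x$ yields
\[
b_t\le Ce\le C(b_{t-p}-b_t).
\]
Thus $b_t\le\frac C{1+C}b_{t-p}$. So $x^j$ and $v^j=u^j-K_0z^j$ decay exponentially, uniformly in $\theta$. Increasing $\rho$ if necessary gives $\|v_\theta^\star\|_\rho\le L$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:bench}}
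\begin{proof}
Assume that the limit inferior is finite, and restrict $T$ to a subsequence attaining it. Define $x_k$ by $\bar x_k=\E X_k$, by $x_k^j=\E[X_k\eta_{k-j}^\top]$ for $j\le k$, and by $x_k^j=0$ for $j>k$. The constant $1$ and the components of the $\eta_j$ are orthonormal. Bessel's inequality gives $J(x_k)\le\E\|X_k\|_H^2$ and $r_l(x_k)\le1$.

Each $x_k$ satisfies \eqref{eq:resp} for $\theta=\Theta$, except that the state equations read $z_{k+1}^{j+1}=Sx_k^j$ and $\bar z_{k+1}=S\bar x_k$. Since $\sum_{k<T}\E\|X_k\|^2=O(T)$, the averages $\frac1T\sum_{k<T}x_k$ are bounded. They violate the state equations of \eqref{eq:resp} only by boundary terms of size $O(T^{-1/2})$. A weak limit point is therefore a response. By convexity and weak lower semicontinuity, it is feasible in \eqref{eq:ocp}, and its cost is at most the limit inferior.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:est} and~\ref{lem:sens}}
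We omit the index $i$.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The vectors $\Psi_k/\|\Psi_k\|$ are predictable and have norm at most one. Conditionally on the past before a block $B$, we thus have $\E\|\mathcal S_B(\Theta)\|^2\le\operatorname{tr}\Sigma_W$. If $\xi>t$, then $\|\mathcal S_B(\Theta)\|>t$ for at least $10$ blocks of one family. Chebyshev's inequality, successive conditioning, and a union bound give
\[
\Prob[\xi>t]\le2\tbinom{19}{10}(\operatorname{tr}\Sigma_W/t^2)^{10}.
\]
Next, $\mathcal L(\hat\Theta)\le\mathcal L(\Theta)=\xi$. Each family therefore contains a block on which both $\|\mathcal S_B(\Theta)\|$ and $\|\mathcal S_B(\hat\Theta)\|$ are at most $\xi$. As $\mathcal S_B(\hat\Theta)-\mathcal S_B(\Theta)=\sqrt{|B|}\,\Delta\Gamma_B$, this block satisfies $\|\Delta\Gamma_B\|\le2\xi/\sqrt{|B|}$. The probing block gives $\mu\|\Delta\|\le2\sigma\xi$. The operating block gives
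\[
\|\Delta\Lambda_B^{1/2}\|^2=\|\Delta\Gamma_B\|^2+\sigma^2\mu^2\|\Delta\|^2\le(304+4)\sigma^4\xi^2\le(18\sigma^2\xi)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $\delta^\star=\|\Delta\psi(x^\star)\|$ and $d=\|\hat x-x^\star\|$. Truncating $v^\star$ at $N$ changes it by at most $L\rho^N\le L\sigma^2$. By Lemma~\ref{lem:resp}~ii), the $\hat\Theta$-response of the truncated plan is within $C(\delta^\star+\sigma^2)$ of $x^\star$. Scaling by \eqref{eq:scale} makes this plan feasible in \eqref{eq:ddocp}. Hence
\[
J(\hat x)\le\alpha^\star+C(\delta^\star+\sigma^2).
\]
Conversely, $\|x_\Theta(\hat v)-\hat x\|\le C\hat\delta$. Scaling gives a response $x'$ that is feasible in \eqref{eq:ocp} for $\Theta$ and satisfies $\|x'-\hat x\|\le C\hat\delta$. The growth bound applied to $x'$, together with $\hat\delta\le C$, gives $d^2\le C(\hat\delta+\delta^\star+\sigma^2)$. Finally, $\delta^\star\le\hat\delta+\|\Delta\|d$. Young's inequality yields $d^2\le C\varrho$, and then $\delta^\star\le C\varrho$.
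\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
We first compare the closed loop with the plan and prove i). We then prove ii). An excitation lemma finally leads to iii) and iv).

Unless stated otherwise, we condition on the schedule, and no constant depends on it. We take $n_*$ large enough in terms of the design data, and in particular $n_*\ge400$. The constants $C$ and $c$ do not depend on $\gamma$ or $n_0$.

Fix an epoch $i\ge1$, omit its index, and consider $k\in[\tau,t_{i+1})$. This interval has length at most $8n$. We call $k$ \emph{settled} if $k\ge\tau+\sqrt n$, in which case $\rho^{k-\tau}\le C/n$. Write
\[
|A|_\tau=\big(\E[\|A\|^2\mid\F_{\tau-1}]\big)^{1/2},\qquad x=x_{\hat\Theta}(v),\qquad\delta=\|\Delta\psi(x)\|,\qquad\omega=\sigma^2+\|Z_\tau\|/n .
\]
Since $v=(1-\beta)\hat v$, Lemma~\ref{lem:resp} and \eqref{eq:scale} imply
\begin{equation}\label{eq:plan}
\|x\|_\rho\le C,\qquad\|x-\hat x\|\le C\beta,\qquad\delta\le\hat\delta+C\beta\|\Delta\|,\qquad r_l(x)\le1-\beta s_0 .
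\end{equation}
For an $\F_{\tau-1}$-measurable sequence $x'$, let
\[
X_k[x']=\bar x'+\sum\nolimits_{j=0}^{k-\tau}x'^j\eta_{k-j}.
\]
By orthogonality, $|AX_k[x']|_\tau\le\|Ax'\|$ for every $\F_{\tau-1}$-measurable matrix $A$. Moreover, $a_l^\top X_k[x']$ has conditional mean $a_l^\top\bar x'$ and conditional standard deviation at most $s_l(x')$.

We repeatedly use weights of the form $w_k=w'+w''\rho^{k-\tau}$ with $w',w''\ge0$. They satisfy $w_{k-j}\le\rho^{-j}w_k$. Convolution with a kernel $f$ therefore maps a sequence bounded by $w_k$ to one bounded by $\|f\|_\rho w_k$.

\begin{lemma}[Closed loop versus plan]\label{lem:cl}
Fix a sufficiently small constant $\Delta_0>0$, and let $\G=\{\beta=1\}\cup\{\|\Delta\|\le\Delta_0\}$. Then:
\begin{itemize}
\item[a)] $|X_k|_\tau\le C(n+\rho^{k-\tau}\|Z_\tau\|)$ always holds.
\item[b)] On $\G$, we have $\Prob[\chi_k=0\mid\F_{\tau-1}]\le C\omega^2$ and
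\[
|X_k-X_k[x]|_\tau+|\Delta\Psi_k|_\tau\le C\big(\delta+\omega+\rho^{k-\tau}(1+\|Z_\tau\|)\big).
\]
\item[c)] $\Prob[\G^c]\le Cn^{-5/2}$ and $\E\|Z_\tau\|^2\le C$. Also $\E\|X_j\|^2\le C$ for all $j\ge0$.
\end{itemize}
The constants in a) and b) do not depend on $\Delta_0$. \End
\end{lemma}
\begin{proof}
a) On $\{\chi_k=1\}$ we have $\|V_j\|\le Cn$ for $\tau\le j\le k$. So \eqref{eq:voc} gives $|\chi_kX_k|_\tau\le C(n+\rho^{k-\tau}\|Z_\tau\|)$. As $\|\hat W_k\|\le C\|X_k\|$, the same bound holds for $|\tilde\eta_k|_\tau$. A second application of \eqref{eq:voc} proves a).

b) Let $w_k=1+\rho^{k-\tau}\|Z_\tau\|$ and $b=\max_k|X_k|_\tau/w_k$, which is finite by a). From $\hat W_k=W_k+\Delta\Psi_k$ and $\|G_\Theta*v\|_\rho\le C(1-\beta)$ we obtain
\[
b\le C+C(1-\beta)\|\Delta\|b .
\]
For small $\Delta_0$, the last coefficient is at most $1/2$ on $\G$. Hence, on $\G$,
\begin{equation}\label{eq:good}
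|X_k|_\tau\le C(1+\rho^{k-\tau}\|Z_\tau\|).
\end{equation}
Markov's inequality now gives
\[
\Prob[\chi_k=0\mid\F_{\tau-1}]\le n^{-2}\sum\nolimits_{j=\tau}^{k-1}|\hat W_j|_\tau^2\le Cn^{-2}(n+\|Z_\tau\|^2)\le C\omega^2 .
\]
We have $\tilde\eta_k-\eta_k=\chi_kM^{-1}\Delta\Psi_k-(1-\chi_k)\eta_k$, and $\chi_k$ is $\F_{k-1}$-measurable. Thus
\[
|\tilde\eta_k-\eta_k|_\tau\le C|\Delta\Psi_k|_\tau+C\omega,\qquad
|\Delta\Psi_k|_\tau\le\delta+\|\Delta\|\,|X_k-X_k[x]|_\tau .
\]
Furthermore, \eqref{eq:voc} for the true plant yields
\[
X_k-X_k[x_\Theta(v)]=O_\Theta^{k-\tau}Z_\tau-\sum_{j>k-\tau}G_\Theta^j\bar v+\sum_{j=1}^{k-\tau}(G_\Theta*v)^j(\tilde\eta_{k-j}-\eta_{k-j}),
\]
and $\|x_\Theta(v)-x\|\le C\delta$ by Lemma~\ref{lem:resp}~ii). Now take $w_k=\delta+\omega+\rho^{k-\tau}(1+\|Z_\tau\|)$ and $b=\max_k|X_k-X_k[x]|_\tau/w_k$. Again $b\le C+C(1-\beta)\|\Delta\|b$, which proves b).

c) If $\beta<1$, then $\mu>\sigma^{1/2}$ by \eqref{eq:beta}, and so $\|\Delta\|\le2\sigma^{1/2}\xi$. Lemma~\ref{lem:est} gives $\Prob[\G^c]\le C\sigma^{10}=Cn^{-5/2}$.

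Before $t_1$ and in the probing phases, the plant is under $K_0$ with a bounded additional input. In particular, $\E\|Z_{\tau_1}\|^2\le C$. By a) and \eqref{eq:voc},
\[
\|Z_{\tau_{i+1}}\|_{L^2}\le C+C\rho^{19\sqrt{n_{i+1}}}\big(n_i+\|Z_{\tau_i}\|_{L^2}\big)\le C+\tfrac12\|Z_{\tau_i}\|_{L^2}
\]
for large $n_*$. Thus $\E\|Z_\tau\|^2\le C$ in every epoch. In the operating phases, a) and \eqref{eq:good} give $\E\|X_k\|^2\le C(1+n^2\Prob[\G^c])\le C$. In the probing phases, the bound then follows from \eqref{eq:voc}.
\end{proof}

\noindent\textbf{Assertion i):} The plan $v=0$ is feasible in \eqref{eq:ddocp} because $\hat\Theta\in\PP$. The moment bound is Lemma~\ref{lem:cl}~c).

\medskip
\noindent\textbf{Assertion ii):} Fix a constraint and omit its index $l$. Let $k$ be settled. We first work on the event $\G\cap\{\|Z_\tau\|\le\sqrt n\}$, on which $\omega\le2\sigma^2$.

\emph{Case $\beta=1$.} Here $X_k=X_k[x_\Theta(0)]+O_\Theta^{k-\tau}Z_\tau$. So $a^\top X_k$ has conditional mean at most $C\sigma^2\le s_0/2$ and conditional standard deviation at most $(1-s_0)/\kappa$. By \eqref{eq:cantelli}, the conditional probability of a violation is at most $g(\kappa(1+s_0/2))\le\varepsilon-c$.

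\emph{Case $\beta<1$.} Here $\|\Delta\|\le\Delta_0$. On $\{\chi_k=1\}$, the trajectory up to time $k$ is exactly that of the model $\hat\Theta$ under the plan $v$, driven by $\hat W$. On this event, $X_k=X_k[x]+\mathsf e_k$, where
\[
\mathsf e_k=O_{\hat\Theta}^{k-\tau}Z_\tau-\sum_{j>k-\tau}G_{\hat\Theta}^j\bar v+\sum_{j=0}^{k-\tau}x^jM^{-1}\Delta\Psi_{k-j}.
\]
We use this formula to define $\mathsf e_k$ on $\{\chi_k=0\}$ as well.

Let $s=s_l(x)$, so $s\le C$. Since $\|a^\top x^j\|\le\min\{s,C\rho^j\}$, we have $\sum_j\|a^\top x^j\|\le C\sqrt s$. Lemma~\ref{lem:cl}~b) then gives
\[
|a^\top\mathsf e_k|_\tau\le C\sigma^2+C\delta\sqrt s .
\]
Insert \eqref{eq:plan} and \eqref{eq:cert}, and use $h\xi\sqrt s\le h^{3/2}+\xi^3s^{3/2}$ and $\sigma^2(1+h^{3/2})\le\beta/\gamma$. This yields
\[
|a^\top\mathsf e_k|_\tau\le e_1+e_2s,\qquad e_1=C\beta(\gamma^{-1}+\Delta_0),\qquad e_2=C\sigma^2\xi^3 .
\]
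The constant in $e_1$ does not depend on $\Delta_0$ or $\gamma$. We fix $\Delta_0$ small and $\gamma_*$ large so that $(1+\kappa)e_1\le\beta s_0/2$ for every constraint.

The variable $a^\top(X_k[x]+\mathsf e_k)$ has conditional mean at most $m=a^\top\bar x+e_1+e_2s$ and conditional standard deviation at most $\hat s=s+e_1+e_2s>0$. From $r_l(x)\le1-\beta s_0$ we obtain
\[
1-m\ge\kappa\hat s+\beta s_0-(1+\kappa)(e_1+e_2s)\ge\kappa\hat s+\beta s_0/2-(1+\kappa)e_2\hat s .
\]
If $e_2\le1$, then $\hat s\le C$, and \eqref{eq:cantelli} bounds the conditional probability that this variable exceeds $1$ by
\[
g(\kappa+c\beta-Ce_2)\le\varepsilon-c\beta+Ce_2 .
\]
If $e_2>1$, the right-hand side is a trivial bound once $C$ is large enough. Adding $\Prob[\chi_k=0\mid\F_{\tau-1}]\le C\sigma^4$ accounts for the cut-off.

\emph{Averaging.} As $n_0\ge\gamma^2$, we have $\gamma\sigma^2\le\beta\le1$. Both cases therefore give, with some $c\le\varepsilon$,
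\[
\Prob[a^\top X_k>1\mid\F_{\tau-1}]\le\varepsilon-c\gamma\sigma^2+C\sigma^2(1+\xi^3)+\mathbf 1_{\G^c}+\mathbf 1\{\|Z_\tau\|>\sqrt n\},
\]
and this inequality holds on the whole probability space. Lemmas~\ref{lem:est} and~\ref{lem:cl}~c) bound the expectation of the last three terms by $C\sigma^2$. Since $n\le k$, for large $\gamma_*$ we get
\begin{equation}\label{eq:safe}
\Prob[a^\top X_k>1\mid\text{schedule}]\le\varepsilon-35/\sqrt k
\end{equation}
for all settled $k$. For $4n_0\le k<t_1$, the case $\beta=1$ with $\tau=0$ and $n=n_0$ gives \eqref{eq:safe} as well, so we call these times settled too. For large $n_*$, the right-hand side of \eqref{eq:safe} is nonnegative whenever $k\ge4n_0$.

We now average over the schedule. A time $k\ge4n_0$ is unsettled only if $k\in[t_i,t_i+20\sqrt{n_i})$ for some $i\ge1$. This forces $n_i\le k<3n_i$, which determines $i$. Hence
\begin{equation}\label{eq:unsettled}
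\Prob[k\text{ is unsettled}]\le20/\sqrt{n_i}\le35/\sqrt k .
\end{equation}
Together with \eqref{eq:safe}, this proves \eqref{eq:cc} for $k\ge4n_0$. For $k<4n_0$ the input is $K_0Z_k$, and Assumption~\ref{ass:prior} applies.

\medskip
From now on, Assumption~\ref{ass:nu} holds, and we again condition on the schedule. Primed constants may also depend on $\Theta$, $\nu$, $\gamma$, and $n_0$. Let $\zeta_k=[\eta_k^\top,E_{k+1}^\top]^\top$. Given $\F_{k-1}$, its two parts are independent and centered. Jensen's inequality thus gives
\begin{equation}\label{eq:sb}
\E[\,|u^\top\zeta_k|\mid\F_{k-1}]\ge c'\|u\|\qquad\text{for all }u .
\end{equation}

\begin{lemma}[Excitation]\label{lem:pe}
Fix a deterministic sequence $f=(\bar f,f^1,f^2,\dots)$ with $\|f\|_\rho\le C$. Let $\mathcal V$ be the span of $\bar f$ and the columns of all $f^j$. On a block $B=[t,t+m)$, let
\[
\Xi_k=\bar f+q_k+\sum\nolimits_{j=1}^{k-t}f^j\zeta_{k-j},
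\]
where $q_k$ is $\F_{t-1}$-measurable and $\|q_k\|_{L^2}\le C\rho^{k-t}$. There are $\mu_*>0$ and $C'$, depending on $f$ but not on $t$ or $m$, such that with probability at least $1-C'/m$,
\[
\frac1m\sum_{k\in B}\frac{(u^\top\Xi_k)^2}{\|\Xi_k\|}\ge\mu_*\qquad\text{for all unit vectors }u\in\mathcal V. \tag*{$\square$}
\]
\end{lemma}
\begin{proof}
We have $\sum_B\|\Xi_k\|\le Cm+\sum_B\|q_k\|+C\sum_B\|\zeta_k\|$. The $\|\zeta_k\|$ have bounded conditional means and variances. By Chebyshev's inequality, $\frac1m\sum_B\|\Xi_k\|\le C_1$ with probability at least $1-C/m$, for a constant $C_1$.

Fix a unit vector $u\in\mathcal V$, and suppose first that $u^\top f^j\ne0$ for some $j$. For $k\ge t+j$,
\[
\E[u^\top\Xi_k\mid\F_{k-j}]=b+u^\top f^j\zeta_{k-j},
\]
where $b$ is $\F_{k-j-1}$-measurable. Every centered $A$ satisfies $\E|b+A|\ge\max\{|b|,\E|A|-|b|\}\ge\E|A|/2$. By \eqref{eq:sb}, it follows that
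\[
\E[\,|u^\top\Xi_k|\mid\F_{k-j-1}]\ge c'\|u^\top f^j\|/2 .
\]
The differences $|u^\top\Xi_k|-\E[\,|u^\top\Xi_k|\mid\F_{k-j-1}]$ have bounded second moments. They are orthogonal when their indices differ by at least $j$. Chebyshev's inequality thus gives $c_u>0$ and $C_u$ such that
\[
\Prob\Big[\frac1m\sum\nolimits_B|u^\top\Xi_k|<c_u\Big]\le C_u/m .
\]
If instead $u^\top f^j=0$ for all $j$, then $u^\top\Xi_k=u^\top\bar f+u^\top q_k$ with $u^\top\bar f\ne0$, and the same conclusion holds.

Cover the unit sphere of $\mathcal V$ by finitely many balls with centers $u$ and radii $c_u/(2C_1)$. On the intersection of the corresponding events, $\frac1m\sum_B|u^\top\Xi_k|\ge c'$ for all unit $u\in\mathcal V$. The Cauchy--Schwarz inequality gives the claim with $\mu_*=c'^2/C_1$.
\end{proof}

We apply this lemma in two ways.

First, take $\Xi_k=\Psi_k$ on a probing block. The bound on $q_k$ follows from Lemma~\ref{lem:cl}~c). Here $\mathcal V$ is the whole space. To see this, order the blocks of $\Psi_k$ as $U_{k-p},Y_{k-p},\dots,Y_{k-1},U_k$, and consider the last one on which $u$ is nonzero. The signal $E$ or $W$ entering that block does not affect the earlier ones, so $u^\top f^j\neq0$ for some $j$. Consequently,
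\begin{equation}\label{eq:mu}
\Prob[\mu_i<\mu_*]\le C'\sigma_i^2 .
\end{equation}

Second, take the regressor $\Psi_k^\star$ of $X_k^\star$ on the blocks $B\in\mathcal B_i^{\rm o}$. Let $\Gamma_B^\star$ be the analogue of $\Gamma_B$, and let $\Pi$ be the orthogonal projector onto the span of the columns of $\psi(x^\star)$. Since $\Pi\Psi_k^\star=\Psi_k^\star$, we have $\Gamma_B^\star=\Pi\Gamma_B^\star\Pi$. With probability at least $1-C'/n_i$, therefore,
\begin{equation}\label{eq:star}
\|\Gamma_B^\star u\|\ge\mu_*\|\Pi u\|\qquad\text{for all }u\text{ and all }B\in\mathcal B_i^{\rm o}.
\end{equation}
We use the smaller of the two values of $\mu_*$.

\medskip
\noindent\textbf{Assertion iii):} Let $k$ be settled in epoch $i\ge1$. On $\G$, Lemma~\ref{lem:cl}~b) gives $|X_k-X_k[x]|_\tau\le C(\delta+\omega)$. With \eqref{eq:plan} and Lemma~\ref{lem:sens}, it follows that on $\G$,
\[
|H^{1/2}X_k|_\tau^2\le\alpha^\star+C(\varrho+\beta+\omega+\omega^2),\qquad
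|X_k-X_k[x^\star]|_\tau^2\le C(\varrho+\beta^2+\omega^2).
\]
On $\G^c$, both left-hand sides are at most $C(n^2+\|Z_\tau\|^2/n^2)$, which contributes at most $C\sigma^2$ to the expectation. Also, $\|\omega\|_{L^2}\le C\sigma^2$ and $\|X_k^\star-X_k[x^\star]\|_{L^2}\le C\sigma^2$. As $\varrho\ge\sigma^2$, we obtain
\begin{equation}\label{eq:step}
\E\|X_k\|_H^2\le\alpha^\star+C\,\E[\varrho_i+\beta_i],\qquad
\E\|X_k-X_k^\star\|^2\le C\,\E[\varrho_i+\beta_i^2].
\end{equation}

Define $\bar h_i=\|h_i\mathbf 1\{\mu_i\ge\mu_*\}\|_{L^2}$. On $\{\mu_i\ge\mu_*\}$ we have $h_i\le C'/\sigma_i$, so $\bar h_i$ is finite. On this event, Lemma~\ref{lem:est}, \eqref{eq:beta}, and \eqref{eq:cert} give
\[
\varrho_i\le C'\sigma_i^2(1+\xi_ih_i+\xi_i^2),\qquad
\beta_i\le C'\sigma_i^2(1+h_i^{3/2}),\qquad
\beta_i^2\le C'\sigma_i^2(1+h_i),
\]
where the last bound uses $\sigma_i^2h_i^2\le C'$. Off this event, we use $\varrho_i,\beta_i\le C$ and \eqref{eq:mu}. Thus
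\begin{equation}\label{eq:mom}
\E[\varrho_i+\beta_i^2]\le C'\sigma_i^2(1+\bar h_i),\qquad \E\beta_i\le C'\sigma_i^2(1+\bar h_i^{3/2}).
\end{equation}

It remains to bound $\bar h_i$ uniformly in $i$. The blocks of $\mathcal B_{i+1}^{\rm o}$ consist of settled times of epoch $i$. Let
\[
e=\max_{B\in\mathcal B_{i+1}^{\rm o}}\|\Gamma_B-\Gamma_B^\star\|_\op .
\]
The map $\psi\mapsto\psi\psi^\top/\|\psi\|$ is $3$-Lipschitz. So \eqref{eq:step} and \eqref{eq:mom} give $\E e^2\le C'\sigma_i^2(1+\bar h_i)$.

Suppose that $\mu_{i+1}\ge\mu_*$ and that \eqref{eq:star} holds for $i+1$. For $u=\Lambda_B^{-1/2}y$ with $\|y\|=1$, we have $\|\Gamma_Bu\|\le1$ and $\|u\|\le1/(\sigma_{i+1}\mu_*)$. Hence
\[
\mu_*\|\Pi u\|\le\|\Gamma_B^\star u\|\le1+e/(\sigma_{i+1}\mu_*).
\]
This bounds $\|\Pi\Lambda_B^{-1/2}\|_\op=\|\Lambda_B^{-1/2}\Pi\|_\op$. Write $\psi(\hat x_{i+1})=\Pi\psi(x^\star)+\psi(\hat x_{i+1}-x^\star)$. Lemma~\ref{lem:sens} then yields
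\[
h_{i+1}\le C'\Big(1+\frac{e+\sqrt{\varrho_{i+1}}}{\sigma_{i+1}}\Big).
\]
The event on which \eqref{eq:star} fails contributes at most $C'/(n_{i+1}\sigma_{i+1}^2)\le C'$ to $\bar h_{i+1}^2$. Using \eqref{eq:mom} and $\sigma_i^2=2\sigma_{i+1}^2$, we arrive at
\[
\bar h_{i+1}^2\le C'(1+\bar h_i+\bar h_{i+1}),\qquad\text{and hence}\qquad\bar h_{i+1}^2\le C'(1+\bar h_i).
\]
Since $\bar h_1\le C'/\sigma_1$, induction gives $\sup_i\bar h_i\le C'$.

By \eqref{eq:step}, \eqref{eq:mom}, and $k<8n_i$, the bounds \eqref{eq:main} hold conditionally on every schedule for which $k$ is settled in an epoch $i\ge1$. For $k\ge8n_0$, the remaining schedules have probability at most $35/\sqrt k$ by \eqref{eq:unsettled}. On them, Lemma~\ref{lem:cl}~c) bounds both left-hand sides of \eqref{eq:main} by $C$. The times $k<8n_0$ are covered by enlarging $C'$.

\medskip
\noindent\textbf{Assertion iv):} Summing \eqref{eq:main} gives the regret bound. Moreover, $\sum_k\E\|X_k-X_k^\star\|^2/(k+1)<\infty$. By Kronecker's lemma, $\frac1T\sum_{k<T}\|X_k-X_k^\star\|^2\to0$ almost surely.

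For i.i.d.\ disturbances with covariance $\Sigma_W$, extend $(\eta_k)$ to negative times. Then $X_k^\star$ differs by an almost surely square-summable sequence from a stationary ergodic process whose expected stage cost is $\alpha^\star$. The ergodic theorem and the Cauchy--Schwarz inequality complete the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pro:lower}}
\begin{proof}
\textbf{Assertion i):} Let $\mathsf d_k=aU_k+bY_{k-1}$ and $\mathcal D_T(b)=\sum_{k<T}\E_b\mathsf d_k^2$. If this sum is infinite, so is $\mathcal R_T$. Otherwise, $2a^2=1+2b^2$ gives
\[
\E[U_k^2+2Y_k^2]=2\E\mathsf d_k^2+\E Y_{k-1}^2+2,\qquad Y_k=\frac{Y_{k-1}}{2a}+\frac ba\mathsf d_k+W_k .
\]
Hence $\alpha^\star=2$, attained by $\mathsf d_k=0$, and $\mathcal R_T=2\mathcal D_T-\E Y_{T-1}^2$. Since $(2a)^{-2}\le1/2$ and $(b/a)^2\le1/3$, the recursion yields
\[
\E Y_{T-1}^2\le\tfrac43\mathcal D_T+4,\qquad\sum\nolimits_{k<T}\E Y_k^2\le C(\mathcal D_T+T).
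\]
In particular, $\mathcal R_T\ge\frac23\mathcal D_T-4$.

Let $b'=b+T^{-1/4}\le1/2$, with corresponding $a'$ and $\mathsf d'_k$, and suppose that $\mathcal D_T(b)\le\sqrt T$. Since $a'-a=(b/a)T^{-1/4}+O(T^{-1/2})$, the Kullback--Leibler divergence between the two laws of the first $T$ steps is
\[
\mathrm{KL}=\frac12\sum_{k<T}\E_b\big(T^{-1/4}\mathsf d_k/a+O(T^{-1/2})Y_{k-1}\big)^2\le C .
\]
The Bretagnolle--Huber inequality \cite[Thm.~14.2]{LS} states that $\Prob_b[A]+\Prob_{b'}[A^c]\ge\frac12e^{-\mathrm{KL}}$ for every event $A$. We take $A=\{\sum\mathsf d_k^2\ge\sum\mathsf d_k'^2\}$, with sums over $k<T$.

The derivative of $b/a$ with respect to $b$ is $1/(2a^3)$. Therefore, pathwise,
\[
\sum\mathsf d_k^2+\sum\mathsf d_k'^2\ge cT^{-1/2}\sum Y_{k-1}^2 .
\]
Given the past, $|Y_k|\ge1/2$ has probability at least $1/2$. So $\sum Y_{k-1}^2\ge T/20$ with probability tending to one, uniformly in $b$. It follows that $\max\{\mathcal D_T(b),\mathcal D_T(b')\}\ge c_1\sqrt T$ for large $T$ and some $c_1\in(0,1]$. This is also true if $\mathcal D_T(b)>\sqrt T$.

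Thus $\{b\mid\mathcal D_T(b)\ge c_1\sqrt T\}$ has measure at least $1/5$ for all large $T$. The limit superior of these sets has measure at least $1/5$ too.

\textbf{Assertion ii):} Without constraints, \eqref{eq:ex} has $\alpha^\star=5/2$, and
\[
\mathcal R_T=-\tfrac12+2\sum\nolimits_{k<T}\E\big(U_k+\vartheta Y^2_{k-1}/2\big)^2 .
\]
Let $W_k^1$ be standard Gaussian. Independently, let $W_k^2$ equal $\pm\sqrt T$ with probability $1/(2T)$ each, and zero otherwise. Let $m$ be the first time at which $W_m^2\ne0$. Then $m\le T-2$ with probability at least $1/2$.

The joint law of $(m,Y_m^2,U_{m+1})$ does not depend on $\vartheta$. For any value of $U_{m+1}$, the average of $2(U_{m+1}+\vartheta Y_m^2/2)^2$ over $\vartheta=\pm1$ is at least $T/2$. Hence $\mathcal R_T\ge T/4-1/2$ for one of the two signs.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329, 2005.
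\bibitem{POF} G.~Pan, R.~Ou, and T.~Faulwasser, ``On data-driven stochastic output-feedback predictive control,'' arXiv:2211.17074.
\bibitem{Hewing} L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively feasible stochastic model predictive control using indirect feedback,'' \emph{Automatica}, vol.~119, p.~109095, 2020.
\bibitem{Bartos} M.~Bartos, A.~Didier, J.~Sieber, J.~K\"ohler, and M.~N. Zeilinger, ``Stochastic MPC with online-optimized policies and closed-loop guarantees,'' arXiv:2502.06469, 2025.
\bibitem{Sun} J.~Sun, R.~Cescon, M.~Bartos, and M.~N. Zeilinger, ``Distributionally robust indirect-feedback stochastic MPC with Gelbrich ambiguity sets,'' arXiv:2611.13986, 2026.
\bibitem{Schiessl} J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une, ``Closed-loop analysis of linear stochastic MPC with risk-averse constraints,'' arXiv:2604.11183, 2026.
\bibitem{Teutsch} J.~Teutsch and M.~Leibold, ``Stochastic data-driven predictive control of linear systems with sub-Gaussian disturbances using causal predictors,'' arXiv:2609.26416, 2026.
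\bibitem{SF} M.~Simchowitz and D.~J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. International Conference on Machine Learning}, 2020.
\bibitem{Jedra} Y.~Jedra and A.~Proutiere, ``Minimal expected regret in linear quadratic control,'' arXiv:2109.14429, 2021.
\bibitem{LuMo} Y.~Lu and Y.~Mo, ``Almost surely $\sqrt T$ regret for adaptive LQR,'' arXiv:2301.05537, 2023.
\bibitem{Faradonbeh} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``On adaptive linear-quadratic regulators,'' arXiv:1806.10749, 2018.
\bibitem{Li} Y.~Li, S.~Das, J.~Shamma, and N.~Li, ``Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees,'' arXiv:2111.00411, 2021.
\bibitem{HJA} S.~Hutchinson, N.~Jiang, and M.~Alizadeh, ``Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator,'' arXiv:2604.22158, 2026.
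\bibitem{Goulart} P.~J. Goulart, E.~C. Kerrigan, and J.~M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, vol.~42, no.~4, pp.~523--533, 2006.
\bibitem{SoShin} B.~S. So and D.~W. Shin, ``Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals,'' \emph{Econometric Theory}, vol.~15, pp.~165--176, 1999.
\bibitem{HsuSabato} D.~Hsu and S.~Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.
\bibitem{Kanakeri} V.~Kanakeri and A.~Mitra, ``Boosting-enabled robust system identification of partially observed LTI systems under heavy-tailed noise,'' arXiv:2504.18444, 2025.
\bibitem{Calafiore} G.~C. Calafiore and L.~El~Ghaoui, ``On distributionally robust chance-constrained linear programs,'' \emph{Journal of Optimization Theory and Applications}, vol.~130, no.~1, pp.~1--22, 2006.
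\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}
\end{document}
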